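# On the Optimal Finite-Memory Markov Chain of IS Simulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider importance sampling (IS) for the upper tail of a sum of $n$ integer outputs of a finite Markov chain, under the usual aperiodicity condition on the chain and the sum. The twisted Markov chain is known to optimize the exponential rate of the variance. We determine the minimum variance itself, up to a factor $1+o(1)$, over a much larger class: all time-varying, $n$-dependent simulation chains with $M=o(\sqrt n)$ memory states and step-by-step likelihood ratio weights. The minimum relative variance is asymptotic to $\sigma\sqrt{2\pi n}\,\tanh(tM/2)/M$, where $t$ is the optimal twist and $\sigma^2$ is the asymptotic variance under it. It is attained by a chain that remembers the sum modulo $M$. This chain asymptotically minimizes every moment of order $r>1$, and every asymptotically optimal chain has asymptotically the same weights on the rare event.**

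***Index Terms*—Finite memory, importance sampling simulation, Kullback–Leibler (KL) divergence, local limit theorem, Markov chain.**

## I. Introduction

Importance sampling (IS) estimates a small probability by sampling from a modified distribution and weighting each sample by a likelihood ratio. The number of samples needed for a given relative accuracy is proportional to the relative variance of one weighted sample. One therefore wants the smallest variance available within a given class of simulation distributions.

For sample averages of Markov chains, this problem is solved at the exponential scale. Among fixed time-homogeneous chains on the original state space, a twisted Markov chain (TMC) is the only one whose variance decays at twice the large deviations rate [1], [2]. Nakagawa [3, Theorem 3] proved this through an identity for the KL divergence. For independent summands, Sadowsky [4] showed that twisting also optimizes the exponents of higher moments.

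Later work enlarged the class of samplers. Dupuis and Wang [5] constructed state-dependent schemes with the optimal exponent for Markov chains, and Guyader and Touchette [6] characterized the changes of measure that attain this exponent. The exponent does not determine the cost, however. The relative variance of twisting typically grows like $\sqrt n$. For independent summands, Blanchet, Leder, and Glynn [7] made it bounded by letting the twist depend on the running sum. Li *et al.* [8] recently obtained sharp asymptotics for particular samplers in Gaussian small-noise problems. These finer results evaluate given samplers. They do not identify the best sampler of a restricted class.

In this correspondence, we allow the simulation chain to depend on time and on $n$, and to carry a memory with $M$ states that is updated by any deterministic or random rule. Under the assumptions of Section II, we prove that for $M=o(\sqrt n)$
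$$
\inf_Q\frac{\operatorname{Var}[\widehat\alpha_n(Q)]}{\alpha_n^2}\sim\sigma\sqrt{2\pi n}\,\frac{\tanh(tM/2)}{M}. \tag{1}
$$
Theorem 2 also gives all moments of order $r>1$, an optimal chain, and the asymptotic uniqueness of its weights. For $M=1$, it refines the optimality theorem of [3] from the exponent to the leading constant. For $M\ge2$, it shows that the TMC is never optimal at this precision.

The main work is the lower bound. We show that, given the memory of a nearly optimal chain, the running sum still satisfies a central limit theorem, and a local upper bound on windows of length at most about $M$. One step compares what the memory retains at many time scales. This idea is borrowed from the lower bound of Braverman, Garg, and Woodruff [9] for the coin problem, although their results are not used.

## II. Importance Sampling Simulation with Finite Memory

Let $P_0$ be an irreducible Markov chain on a finite set $\Omega$, started from its stationary distribution $p_0$. Let $f:\Omega\times\Omega\to\mathbb Z$ and $c>E_{P_0}[f]$. For a path $X_0,\dots,X_n$, put
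$$
S_i=\sum_{l=1}^i f(X_{l-1},X_l),\qquad \bar S_i=S_i-ci,\qquad J=S_n-s_n,
$$
where $s_n=\lfloor cn\rfloor+1$. We estimate $\alpha_n=P_0(A_n)$, where $A_n=\{S_n>cn\}=\{J\ge0\}$.

Let $\lambda_s$ be the Perron eigenvalue of $(P_0(x'|x)e^{sf(x,x')})$. As in [3], we suppose that $\sup_s(cs-\log\lambda_s)$ is attained. We denote the maximizer by $t>0$ and put
$$
q=e^{-t},\qquad \sigma^2=\frac{d^2}{ds^2}\log\lambda_s\Big|_{s=t}.
$$
Throughout, we also assume the following aperiodicity condition.

**(A)** The vectors (length, sum of $f$) of the closed paths of $P_0$ generate the group $\mathbb Z^2$.

For example, (A) holds if two self-loops have values of $f$ differing by one. It is not needed in [3], but some such condition is needed here, since the right side of (1) changes when $f$ and $c$ are doubled.

A *simulation Markov chain with $M$ memory states* is any Markov chain $Q$, possibly time-inhomogeneous, with states $V_i=(X_i,Z_i)\in\Omega\times\{0,\dots,M-1\}$. We factor its initial distribution as $Q_0(x)U_0(z|x)$ and its $i$th transition as
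$$
Q_i(x'|x,z)\,U_i(z'|x,z,x').
$$
Thus $Q_i$ generates the path and $U_i$ updates the memory. The IS estimate from one run is
$$
\widehat\alpha_n(Q)=\mathbf 1_{A_n}\frac{p_0(X_0)}{Q_0(X_0)}\prod_{i=1}^n\frac{P_0(X_i|X_{i-1})}{Q_i(X_i|V_{i-1})}. \tag{2}
$$
For deterministic updates, this weight is the ordinary likelihood ratio of the path. Markov chains of order $k$ are included, with $M=|\Omega|^{k-1}$.

Let $\mathcal Q(n,M)$ be the set of such chains for which (2) is unbiased. For a fixed real $r>1$, define
$$
R_r(Q)=E_Q[\widehat\alpha_n(Q)^r]/\alpha_n^r .
$$
The relative variance is $R_2(Q)-1$. Both $M$ and $Q$ may depend on $n$, and limits are taken as $n\to\infty$. The letter $C$ denotes positive constants independent of $n$ and $M$.

## III. The Optimal Simulation Markov Chain

### A. Twisted Markov Chain and Modular Twisted Markov Chain

Let $w$ be a positive right eigenvector for $\lambda_t$. The TMC is
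$$
P_t(x'|x)=P_0(x'|x)e^{tf(x,x')}\frac{w(x')}{\lambda_tw(x)}.
$$
Its stationary distribution is denoted by $p_t$, and $E_{P_t}[f]=c$ by [3, Lemma 2].

We define the *modular TMC* by rounding the sum before twisting:
$$
Q^{(M)}(x_0,\dots,x_n)\ \propto\ P_0(x_0,\dots,x_n)\,e^{tM\lfloor J/M\rfloor}. \tag{3}
$$
This law is generated with the memory $Z_i=S_i\bmod M$ by a Doob transform. Indeed, with $z$ taken modulo $M$, put
$$
\psi_n(x,z)=q^{(z-s_n)\bmod M},\qquad 
\psi_{i-1}(x,z)=\sum_{x'}P_0(x'|x)e^{tf(x,x')}\psi_i(x',z+f(x,x')).
$$
Let $Q_i(x'|x,z)$ be the $x'$ term of this sum divided by the sum, and let $Q_0(x)\propto p_0(x)\psi_0(x,0)$. The product telescopes to (3). Hence $Q^{(M)}\in\mathcal Q(n,M)$.

Given $Q\in\mathcal Q(n,M)$, we work under the following reference law $\mathbb P$. The path has transitions $P_t$ and initial distribution $\tilde p\propto p_0w$, and the memory is updated by the kernels $U_i$ of $Q$. Let $\mathcal F_i=\sigma(V_0,\dots,V_i)$, and put
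$$
W=\prod_{i=0}^nW_i,\qquad W_0=\frac{Q_0(X_0)}{\tilde p(X_0)},\qquad W_i=\frac{Q_i(X_i|V_{i-1})}{P_t(X_i|X_{i-1})}.
$$
Every product of consecutive factors $W_i$ has $\mathbb P$-expectation at most one. Unbiasedness means that $W>0$ almost surely on $A_n$. We write $W=W_{\le l}W_{>l}$ for the split at time $l$.

Finally, put
$$
g(j)=(1-q)q^j\mathbf 1_{j\ge0},\qquad \chi=\frac{1/w(X_n)}{\sum_xp_t(x)/w(x)}.
$$
Let $\mathbb P_A$ be the law under which the path has distribution $P_0(\cdot|A_n)$ and the memory is updated by the $U_i$. By the definition of $P_t$, its density with respect to $\mathbb P$ is proportional to $g(J)\chi$.

### B. Lemmas for the TMC and the Modular TMC

Let $\gamma_m$ be the centered normal density with variance $\sigma^2m$, and let $\beta_m=\gamma_m(0)=(2\pi\sigma^2m)^{-1/2}$. We use two known results.

*Lemma 1 (see [10], [11]):* Under (A), $\sigma>0$ and, uniformly in $x,x'\in\Omega$ and $s\in\mathbb Z$,
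$$
P_t(S_m=s,\ X_m=x'\mid X_0=x)=p_t(x')\gamma_m(s-cm)+o(m^{-1/2}).
$$
In particular, these probabilities are at most $C/\sqrt m$. □

This is the lattice local limit theorem. Its hypothesis is that $P_t$ is aperiodic and that $(P_t(x'|x)e^{\mathrm i\theta f(x,x')})$ has spectral radius less than one for $0<\theta<2\pi$. By Wielandt's theorem, this is equivalent to (A).

*Lemma 2 (see [12], [13]):* Suppose that $m$ independent integer random variables have all their point probabilities at most $a\le1/2$. Then the point probabilities of their sum are at most $Ca/\sqrt m$, with $C$ absolute. □

We also use the standard decomposition given by the Poisson equation of $P_t$. Namely, $\bar S_i=N_i+O(1)$, where $N_i$ is an $(\mathcal F_i)$-martingale with bounded increments depending only on $(X_{i-1},X_i)$, and
$$
\mathbb E[(N_{i+B}-N_i)^2|\mathcal F_i]=\sigma^2B+O(1),\qquad \mathbb E(N_{i+B}-N_i)^4\le CB^2. \tag{4}
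$$

Fix $\epsilon>0$. Let $a$ be a probability vector on $\{0,1,\dots\}$ with $a(j)\le q^j$. Lemma 1 gives
$$
\mathbb E[a(J)\chi\mid\mathcal F_l]=\gamma_{n-l}(\bar S_l)+o(n^{-1/2}),\qquad l\le(1-\epsilon)n, \tag{5}
$$
uniformly in $a$ and in the past. In particular $\mathbb E[g(J)\chi]\sim\beta_n$. Therefore, uniformly in $Q$,
$$
\frac{\widehat\alpha_n(Q)}{\alpha_n}=(1+o(1))\frac{g(J)\chi}{\beta_nW},\qquad 
R_r(Q)\sim\beta_n^{-r}\,\mathbb E\big[g(J)^r\chi^rW^{1-r};A_n\big]. \tag{6}
$$

For an integer $d\ge1$, define
$$
h_d(j)=\frac{d(1-q)}{1-q^d}\,q^{j\bmod d},\qquad 
\phi_d(j)=\frac{1-q^{rd}}{d}\,q^{rd\lfloor j/d\rfloor}\mathbf 1_{j\ge0},
$$
$$
a_d=\phi_dh_d,\qquad F(d)=\frac{(1-q^d)^r}{d^{r-1}(1-q^{rd})}.
$$

*Lemma 3:* We have the following.

i) $\phi_d$ is a mixture of uniform distributions on sets of $d$ consecutive integers.

ii) $a_d$ is a probability vector, $(1-q)q^{rj}\le a_d(j)\le q^j$ for $j\ge0$, and $g^r=F(d)\,a_dh_d^{r-1}$.

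iii) For real $d\ge1$, $-(r-1)\le\partial\log F/\partial\log d\le-1/C$.

*Proof:* Parts i) and ii) follow by substitution, using $j=d\lfloor j/d\rfloor+(j\bmod d)$ and $\sum_{j=0}^{d-1}h_d(j)=d$.

The derivative in iii) is $r\omega(td)-\omega(rtd)-(r-1)$, where $\omega(x)=x/(e^x-1)$. Since $\omega$ is positive and decreasing, the derivative is at least $-(r-1)$. Since $\omega$ is strictly convex with $\omega(0)=1$, it is negative. It is also continuous and tends to $-(r-1)$ as $d\to\infty$. □

*Theorem 1:* Let $\Theta=\sum_{i\in\mathbb Z}e^{-i^2M^2/(2\sigma^2n)}$. Under (A), uniformly in $M\ge1$,
$$
R_r(Q^{(M)})\sim\Theta^{r-1}\frac{(1-q^M)^r}{1-q^{rM}}. \tag{7}
$$

*Proof:* If $J=j$, the centered sum over one of the two halves of the path has absolute value at least $(|j|-1)/2$. Apply Chebyshev's inequality to that half and Lemma 1 to the other, summing over the middle state. This gives
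$$
\mathbb P(J=j)\le Cn^{-1/2}(1+j^2/n)^{-1}. \tag{8}
$$
Put $m_\ell=\mathbb E[\chi;\,J\equiv\ell\bmod M]$ for $0\le\ell<M$. Since $\beta_n\Theta$ is of order $n^{-1/2}+M^{-1}$, (8) gives $m_\ell\le C\beta_n\Theta$. It also shows that the values $|j|>\Lambda\sqrt n$ contribute at most $C\beta_n\Theta/\Lambda$, for $\Lambda\ge1$. Applying Lemma 1 to the other values, we get $m_\ell\sim\beta_n\Theta$ for each fixed $\ell$, uniformly in $M>\ell$.

By (3), the variable $W$ of $Q^{(M)}$ is $\chi q^{J\bmod M}/\sum_\ell q^\ell m_\ell$. By dominated convergence, it equals
$$
W^{(M)}=(1+o(1))\frac{h_M(J)\chi}{M\beta_n\Theta}. \tag{9}
$$
Now (6) and Lemma 3 give
$$
R_r(Q^{(M)})\sim(M\Theta)^{r-1}F(M)\,\beta_n^{-1}\mathbb E[a_M(J)\chi],
$$
and (5) completes the proof. □

If $M=o(\sqrt n)$, then $M\beta_n\Theta\to1$, so the right side of (7) is asymptotic to $\beta_n^{1-r}F(M)$.

### C. Lemmas for an Arbitrary Simulation Markov Chain

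In this subsection we consider any sequence $Q\in\mathcal Q(n,M)$, possibly along a subsequence of $n$, such that
$$
L\equiv\sqrt n/M\to\infty,\qquad R_r(Q)=O(L^{r-1}). \tag{10}
$$
We fix $0<\epsilon<1/4$. Constants may depend on $\epsilon$ and on the bound in (10).

Let $\mu_i(s)=\mathbb P(S_i=s\mid V_i)$. By the Markov property, $\mu_i$ is also the conditional law of $S_i$ given $V_i,\dots,V_n$. We first show that this law must have large point probabilities.

*Lemma 4:* If $l\le(1-\epsilon)n$ and $\eta\to0$, then $\mathbb P(\mu_l(S_l)\le\eta/L)\to0$.

*Proof:* Fix $\Lambda$, and put
$$
E=\{\mu_l(S_l)\le\eta/L,\ |\bar S_l|\le\Lambda\sqrt n\},\qquad E'=E\cap\{J=0\}.
$$
We have
$$
\mathbb E[W_{\le l};E']\le Cn^{-1/2},\qquad 
\mathbb E[W_{>l};E']\le\eta/L,\qquad 
\mathbb E[W^{1-r};E']\le Cn^{-r/2}L^{r-1}.
$$
The first bound follows by conditioning on $\mathcal F_l$. For the second, condition on $V_l,\dots,V_n$. Then $E'$ requires $S_l$ to take one specified value, of probability at most $\eta/L$. The third bound follows from (6) and (10).

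Hölder's inequality gives
$$
\mathbb P(E')^{2r-1}\le\mathbb E[W_{\le l};E']^{r-1}\,\mathbb E[W_{>l};E']^{r-1}\,\mathbb E[W^{1-r};E']. \tag{11}
$$
Thus $\mathbb P(E')=o(n^{-1/2})$. By Lemma 1, $\mathbb P(E')\ge\mathbb P(E)/(C_\Lambda\sqrt n)$ for large $n$, so $\mathbb P(E)\to0$. Since $\mathbb P(|\bar S_l|>\Lambda\sqrt n)\le C/\Lambda^2$, the lemma follows. □

Next we show that the memory does not know the sum at the scale $\sqrt n$. Let $\kappa_k$ be the Kolmogorov distance between $\mu_k$ and the normal law with mean $ck$ and variance $\sigma^2k$.

*Lemma 5:* If $\epsilon n\le k\le(1-\epsilon)n$, then $\kappa_k\to0$ in probability.

*Proof:* *Step 1: choice of a time scale.* Take integers $m\to\infty$ with $m^m=o(L^2)$. Put $B_j=m^jM^2$ for $0\le j\le m$, so that $B_m=o(n)$. For $B_m\le e\le k$, define
$$
H_j(e)=\mathbb E\sum_v\sqrt{\mathbb P(V_e=v\mid V_{e-B_j})/M}.
$$
By the Cauchy–Schwarz inequality, $H_j(e)\le\sqrt{|\Omega|}$. By Jensen's inequality, $H_j(e)$ is nondecreasing in $j$.

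Sum the increments over $j$ and $e$. There are then an index $j\ge1$ and a residue class modulo $B=B_j$ whose elements $e_1<\dots<e_K$ in $[B_m,k]$ satisfy
$$
\frac1K\sum_{i=1}^K\big(H_j(e_i)-H_{j-1}(e_i)\big)\le\frac Cm. \tag{12}
$$
Put $e_0=e_1-B$. The blocks $(e_{i-1},e_i]$ cover $KB=k-o(n)$ steps. Define
$$
\pi_i(v)=\mathbb P(V_{e_i}=v\mid V_{e_{i-1}}),\qquad \pi_i'(v)=\mathbb P(V_{e_i}=v\mid V_{e_i-B/m}).
$$
Let $\mathcal G=\sigma(V_{e_0},\dots,V_{e_K},V_k)$. Given $\mathcal G$, the segments into which these times cut the path are independent. The law of each block depends only on its endpoints.

*Step 2: few transitions have large probability.* Call block $i$ *heavy* if $\pi_i(V_{e_i})>m/M$. By Lemma 1, given $\mathcal G$, the sum of $f$ over a heavy block has point probabilities at most $CM/(m\sqrt B)$. This is at most $1/2$ for large $n$.

Fix $\delta>0$. If at least $\delta K$ blocks are heavy, Lemma 2 gives
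$$
\max_s\mathbb P(S_k=s\mid\mathcal G)\le\frac{CM}{m\sqrt{\delta KB}}\le\frac{C}{mL\sqrt\delta}.
$$
The set $\{s:\mu_k(s)>1/(L\sqrt m)\}$ is $\mathcal G$-measurable and has at most $L\sqrt m$ elements. By Lemma 4, it contains $S_k$ with probability tending to one. Hence the probability of at least $\delta K$ heavy blocks is at most $o(1)+C/\sqrt{\delta m}$. The expected fraction of heavy blocks therefore tends to zero.

*Step 3: $\pi_i'$ is close to $\pi_i$.* Since $\mathbb E[\pi_i'\mid V_{e_{i-1}}]=\pi_i$,
$$
H_j(e_i)-H_{j-1}(e_i)=\mathbb E\sum_{v:\pi_i(v)>0}\frac{\big(\sqrt{\pi_i'(v)}-\sqrt{\pi_i(v)}\big)^2}{2\sqrt{M\pi_i(v)}}.
$$
Separate the terms with $\pi_i(v)>m/M$, and bound their squared differences by $\pi_i(v)+\pi_i'(v)$. We obtain
$$
\mathbb E\big\|\sqrt{\pi_i'}-\sqrt{\pi_i}\big\|_2^2\le2\sqrt m\,\big(H_j(e_i)-H_{j-1}(e_i)\big)+2\,\mathbb P(i\text{ is heavy}).
$$
Since $\|\pi'-\pi\|_1\le2\|\sqrt{\pi'}-\sqrt\pi\|_2$, Step 2 and (12) give
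$$
\frac1K\sum_i\mathbb E\|\pi_i'-\pi_i\|_1^2\to0. \tag{13}
$$

*Step 4: the conditional means are small.* Put $Y_i=N_{e_i}-N_{e_{i-1}}$ and $\theta_i=\mathbb E[Y_i|\mathcal G]$. Let $Y_i'=N_{e_i-B/m}-N_{e_{i-1}}$. Since $\mathbb E[Y_i'|V_{e_{i-1}}]=0$,
$$
\mathbb E\big|\mathbb E[Y_i'|\mathcal G]\big|
=\mathbb E\sum_v\Big|\mathbb E\big[Y_i'(\pi_i'(v)-\pi_i(v))\,\big|\,V_{e_{i-1}}\big]\Big|
\le C\sqrt B\,\big(\mathbb E\|\pi_i'-\pi_i\|_1^2\big)^{1/2}.
$$
Also $\mathbb E|Y_i-Y_i'|\le C\sqrt{B/m}$. By (13), the average of $\mathbb E|\theta_i|$ over $i$ is $o(\sqrt B)$. By (4), $\mathbb E\theta_i^4\le CB^2$. Hölder's inequality then gives $\sum_i\mathbb E\theta_i^2=o(n)$.

Each $\theta_i$ is a function of $(V_{e_{i-1}},V_{e_i})$ with mean zero given $\mathcal F_{e_{i-1}}$. Hence also $\mathbb E(\sum_i\theta_i)^2=o(n)$.

*Step 5: the conditional central limit theorem.* By (4) and the orthogonality of martingale differences,
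$$
\mathbb E\Big|\sum_iY_i^2-\sigma^2KB\Big|\le C(K+B\sqrt K)=o(n).
$$
Given $\mathcal G$, the $Y_i$ are independent. In probability, their sum has conditional mean $o(\sqrt n)$ and conditional variance $\sigma^2k+o(n)$. The sum of their conditional fourth moments has expectation at most $CKB^2=o(n^2)$. Lyapunov's theorem therefore applies conditionally on $\mathcal G$.

The remainder $\bar S_k-\sum_iY_i$ is $o(\sqrt n)$ in mean square. So the law of $S_k$ given $\mathcal G$ approaches the stated normal law in Kolmogorov distance, in probability. Averaging given $V_k$ proves the lemma. □

The next lemma passes from the scale $\sqrt n$ to short windows. It is here that the exact number of memory states enters.

*Lemma 6:* For large $n$, there are a time $k\in[(1-2\epsilon)n,(1-\epsilon)n]$, an integer $d=d(V_k)\in[1,(1+\epsilon)M]$, and an event $G$ determined by $(V_k,S_k)$, such that $\mathbb P(G)\to1$ and
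$$
\mathbb P(G,\ S_k\in I\mid V_k)\le(1+4\epsilon)\,d\,\beta_n \tag{14}
$$
for every set $I$ of $d$ consecutive integers.

*Proof:* Write $T_y\mu(s)=\mu(s-y)$ and $\Psi_i=\mathbb E\|\mu_i\|_2^2$. For $i\ge n/2$,
$$
\Psi_i\le\sum_v\max_s\mathbb P(V_i=v,\ S_i=s)\le C/L.
$$
Let $b=b_0M^2$, where $b_0$ is a large fixed integer, and let $Y=S_{i+b}-S_i$. The Markov property gives $\mu_{i+b}=\mathbb E[T_Y\mu_i|V_{i+b}]$. Hence
$$
\Psi_i-\Psi_{i+b}=\mathbb E\|T_Y\mu_i-\mu_{i+b}\|_2^2. \tag{15}
$$
The prescribed time interval contains at least $L^2/C$ consecutive blocks of length $b$. By telescoping, it contains a time $i=k$ at which (15) is at most $C/L^3$.

Put $M'=\lfloor(1+\epsilon)M\rfloor$. Let $d$ minimize $\|T_d\mu_k-\mu_k\|_2$ over $1\le d\le M'$, and call the minimum $\Delta$. Fix $x^\circ\in\Omega$ and $M'+1$ consecutive integers $y$ within distance $3M$ of $cb$. If $b_0$ is large enough, Lemma 1 gives for each of them
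$$
\mathbb P(Y=y,\ X_{k+b}=x^\circ\mid V_k)\ge1/(CM).
$$
The corresponding vectors $T_y\mu_k$ are at mutual distance at least $\Delta$. On $\{X_{k+b}=x^\circ\}$, the vector $\mu_{k+b}$ has at most $M$ possible values. Each value is at distance less than $\Delta/2$ from at most one of the $T_y\mu_k$. So at least $M'+1-M>\epsilon M$ of these vectors are at distance at least $\Delta/2$ from every possible value. Inserting this in (15) yields
$$
\mathbb E\Delta^2\le C/L^3. \tag{16}
$$

By Lemma 5, we can choose $\eta\to0$ so slowly that $\eta L\ge1$ and $\mathbb P(\kappa_k\le\eta^4)\to1$. Put $\nu=\lceil\eta L\rceil$ and
$$
\bar\mu=\frac1\nu\sum_{i=0}^{\nu-1}T_{id}\mu_k,\qquad 
G=\{\kappa_k\le\eta^4,\ \ \eta/L<\mu_k(S_k)\le(1+\epsilon)\bar\mu(S_k)\}.
$$
We have $\|\mu_k-\bar\mu\|_2\le\nu\Delta$, and at most $L/\eta$ points have $\mu_k(s)>\eta/L$. Thus, by (16),
$$
\mathbb E\sum_{s:\mu_k(s)>\eta/L}|\mu_k(s)-\bar\mu(s)|\le\sqrt{L/\eta}\;\nu\,\mathbb E\Delta\le C\sqrt\eta.
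$$
Where $\mu_k>(1+\epsilon)\bar\mu$, we have $\mu_k\le C(\mu_k-\bar\mu)$. Together with Lemma 4, this shows that $\mathbb P(G)\to1$.

It remains to prove (14) when $\mathbb P(G|V_k)>0$. The number $\nu\bar\mu(I)$ is the $\mu_k$-probability of $\nu d$ consecutive integers. Since $\kappa_k\le\eta^4$,
$$
\bar\mu(I)\le d\beta_k+2\eta^3/L.
$$
Some point $s$ has $(1+\epsilon)\bar\mu(s)>\eta/L$. Applying the last inequality to a window containing $s$ gives $d\beta_k\ge\eta/(2L)$ for large $n$. Hence the left side of (14) is at most $(1+\epsilon)(1+4\eta^2)d\beta_k$. Since $\beta_k\le(1-2\epsilon)^{-1/2}\beta_n$, (14) follows. □

With $k$, $d$, and $G$ from Lemma 6, put
$$
\rho=\beta_n^{-1}\mathbf 1_G\,a_d(J)\chi,
$$
and let $\mathbb P^*$ have density $\rho/\mathbb E\rho$ with respect to $\mathbb P$.

*Lemma 7:* We have $\mathbb E\rho\to1$ and
$$
\mathbb E^*\log\frac{W}{h_d(J)\chi}\le\log(1+4\epsilon)+o(1). \tag{17}
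$$

*Proof:* We first bound the contribution of $W_{\le k}$ by KL divergences. Fix an integer $K\ge2$, and put $k_i=\lfloor ik/K\rfloor$ and $u_i=(k_i-k_{i-1})/n$. Let
$$
\mathcal H_i=\sigma(V_l:k_{i-1}\le l\le k_i),\qquad Y_i=\bar S_{k_i}-\bar S_{k_{i-1}}.
$$
By (5) and $\mathbb P(G)\to1$, the variable $\mathbb E[\rho|\mathcal F_k]$ is uniformly bounded and differs from $\gamma_{n-k}(\bar S_k)/\beta_n$ by $o(1)$ in mean.

Given $\mathcal H_i$, the sums $\bar S_{k_{i-1}}$ and $\bar S_k-\bar S_{k_i}$ are independent. Each is either an empty sum or asymptotically centered normal with variance $\sigma^2$ times its length. For the first this is Lemma 5, used with a smaller $\epsilon$. For the second it is the ordinary central limit theorem. Convolving the normal densities gives
$$
\mathbb E[\rho|\mathcal H_i]=(1-u_i)^{-1/2}\exp\Big(-\frac{Y_i^2}{2\sigma^2n(1-u_i)}\Big)+o(1)\quad\text{in mean}.
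$$
The variable $Y_i/(\sigma\sqrt n)$ is asymptotically $\mathcal N(0,u_i)$. As a function of this variable, the main term is the density of $\mathcal N(0,u_i(1-u_i))$ with respect to $\mathcal N(0,u_i)$. Hence $\mathbb E\rho\to1$.

The densities $\rho_i=\mathbb E[\rho|\mathcal H_i]/\mathbb E\rho$ are uniformly bounded. So the KL divergence of $\mathbb P^*$ from $\mathbb P$ on $\mathcal H_i$ is, up to $o(1)$, that of the two normal laws:
$$
\mathbb E[\rho_i\log\rho_i]=\tfrac12\big(-u_i-\log(1-u_i)\big)+o(1)\le\frac1{2K^2}+o(1).
$$
Let $W_{[i]}$ be the product of $W_l$ over $k_{i-1}<l\le k_i$, with $W_0$ included when $i=1$. It is $\mathcal H_i$-measurable, so Jensen's inequality gives
$$
\mathbb E^*\log(W_{[i]}/\rho_i)\le\log\mathbb EW_{[i]}\le0.
$$
Summing over $i$, we get $\mathbb E^*\log W_{\le k}\le1/(2K)+o(1)$. Since $K$ is arbitrary,
$$
\limsup\mathbb E^*\log W_{\le k}\le0. \tag{18}
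$$

For the remaining steps, Lemma 3 i) and (14) give
$$
\mathbb E[\mathbf 1_G\phi_d(J)\mid V_k,\dots,V_n]\le(1+4\epsilon)\beta_n.
$$
Consequently,
$$
\mathbb E\Big[\rho\,\frac{W_{>k}}{h_d(J)\chi}\Big]=\beta_n^{-1}\mathbb E[\mathbf 1_G\phi_d(J)W_{>k}]\le1+4\epsilon.
$$
Jensen's inequality and (18) now give (17). □

### D. Optimality of the Modular TMC

*Theorem 2:* Assume (A), fix $r>1$, and let $1\le M=o(\sqrt n)$. Then
$$
\inf_{Q\in\mathcal Q(n,M)}R_r(Q)\ \sim\ R_r(Q^{(M)})\ \sim\ \Big(\frac{\sigma\sqrt{2\pi n}}{M}\Big)^{r-1}\frac{(1-e^{-tM})^r}{1-e^{-rtM}}. \tag{19}
$$
For $r=2$, this is (1). Moreover, if $Q\in\mathcal Q(n,M)$ satisfies $R_r(Q)\sim R_r(Q^{(M)})$, then the two estimates, evaluated on the same path, satisfy
$$
\widehat\alpha_n(Q)\big/\widehat\alpha_n(Q^{(M)})\to1\quad\text{in }\mathbb P_A\text{-probability}. \tag{20}
$$

*Proof:* The last expression in (19) is $\beta_n^{1-r}F(M)$, which is of order $L^{r-1}$. Theorem 1 gives the second equivalence. A subsequence violating the lower bound would satisfy (10), so we may assume (10). Put
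$$
\Gamma=\frac{F(d)}{F(M)}\Big(\frac{h_d(J)\chi}{W}\Big)^{r-1}.
$$
Restrict the expectation in (6) to $G$ and use Lemma 3 ii). This gives
$$
R_r(Q)\ge(1-o(1))\,\beta_n^{1-r}F(M)\,\mathbb E^*\Gamma. \tag{21}
$$
By Lemma 7,
$$
\mathbb E^*\log\Gamma\ge\mathbb E^*\log\frac{F(d)}{F(M)}-(r-1)\log(1+4\epsilon)-o(1). \tag{22}
$$
Since $d\le(1+\epsilon)M$, Lemma 3 iii) gives
$$
F(d)/F(M)\ge(1+\epsilon)^{1-r}. \tag{23}
$$
By Jensen's inequality, $\liminf\mathbb E^*\Gamma\ge[(1+\epsilon)(1+4\epsilon)]^{1-r}$. Letting $\epsilon\to0$ proves (19).

Now suppose that $R_r(Q)\sim R_r(Q^{(M)})$. For fixed $\epsilon$, (5) gives $\mathbb P_A(G^c)\le C\,\mathbb P(G^c)\to0$. Let $\epsilon$ tend to zero with $n$, so slowly that this limit, the limit $\mathbb E\rho\to1$, and (21), (22) remain valid. Then
$$
\mathbb E^*\Gamma\le1+o(1),\qquad \mathbb E^*\log\Gamma\ge-o(1).
$$
The nonnegative variable $\Gamma-1-\log\Gamma$ thus has mean tending to zero. Hence $\Gamma\to1$ in $\mathbb P^*$-probability, and $\mathbb E^*\log\Gamma\to0$. By (22) and (23), $F(d)/F(M)\to1$ in $\mathbb P^*$-probability. Lemma 3 iii) then gives $d/M\to1$.

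By (5), $J$ is tight under both $\mathbb P^*$ and $\mathbb P_A$. Along subsequences with $M$ bounded, $d=M$ with $\mathbb P^*$-probability tending to one. Along subsequences with $M\to\infty$, both $d$ and $M$ exceed $J$ with $\mathbb P^*$-probability tending to one. In either case $h_d(J)/h_M(J)\to1$. By the definition of $\Gamma$ and (9), $W/W^{(M)}\to1$ in $\mathbb P^*$-probability.

Finally, Lemma 3 ii) shows that $d\mathbb P_A/d\mathbb P^*\le2q^{-(r-1)J}$ on $G$ for large $n$. Since $\mathbb P_A(G)\to1$ and $J$ is tight, the convergence also holds under $\mathbb P_A$. The ratio in (20) is $W^{(M)}/W$, so (20) follows. □

*Corollary 1:* Under (A), the minimum relative variance over all time-inhomogeneous Markov chains on $\Omega$ with unbiased estimate is asymptotic to $\sigma\sqrt{2\pi n}\tanh(t/2)$. The homogeneous TMC with a fixed positive initial distribution $Q_0$ exceeds this minimum by the limiting factor
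$$
\Big(\sum_x\frac{\tilde p(x)^2}{Q_0(x)}\Big)\frac{\sum_xp_t(x)w(x)^{-2}}{\big(\sum_xp_t(x)w(x)^{-1}\big)^2}.
$$
This factor is one if and only if $Q_0=\tilde p$ and $w$ is constant.

*Proof:* Take $M=1$ and $r=2$ in Theorem 2. For the TMC we have $W=W_0$, so (6) and Lemma 1 give the factor. The last claim is the equality case of the Cauchy–Schwarz inequality. □

## IV. Relation of Memory Size and Relative Variance

The range $M=o(\sqrt n)$ in Theorem 2 is exactly the range in which the minimum relative variance diverges. The next theorem describes larger memories.

*Theorem 3:* Under (A), the minimum relative variance over $\mathcal Q(n,M)$ is bounded if and only if $\liminf M/\sqrt n>0$. It tends to zero if and only if $M/\sqrt n\to\infty$.

*Proof:* Theorem 1 gives $R_2(Q^{(M)})\sim\Theta\tanh(tM/2)$, which proves that both conditions are sufficient. Theorem 2 shows that the first is necessary.

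Suppose that $M=O(\sqrt n)$ and $R_2(Q)\to1$ along a subsequence. Since $\widehat\alpha_n(Q)/\alpha_n=d\mathbb P_A/dQ$, the total variation distance between $Q$ and $\mathbb P_A$ tends to zero. Put $l=\lfloor n/2\rfloor$. By Lemma 1, the $\mathbb P_A$-law of $J$ given $\mathcal F_l$ tends to $g$ in total variation, in probability. The same therefore holds under $Q$.

The distribution $g$ has the unique mode $0$. So, with probability tending to one, the $Q$-law of $S_n-S_l$ given $\mathcal F_l$ has the unique mode $s_n-S_l$. This law depends only on $V_l$. Hence, with $\mathbb P_A$-probability tending to one, $S_l$ lies in a nonrandom set of at most $|\Omega|M$ integers.

On the other hand, Lemma 1 gives $\mathbb P_A(S_l=s)\ge1/(C_\Lambda\sqrt n)$ whenever $|s-cl|\le\Lambda\sqrt n$. For large fixed $\Lambda$, at least $\sqrt n$ such integers lie outside that set. This is a contradiction. □

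When the memory is updated at random, one could replace the weight in (2) by $P_0/\bar Q$, where $\bar Q$ is the law of the path with the memory summed out. Theorem 2 does not cover this estimate. However, it can improve on the modular TMC by at most a constant factor.

*Theorem 4:* Assume (A). For large $n$, any $M$, and any simulation chain with $M$ memory states, the estimate $\mathbf 1_{A_n}P_0/\bar Q$, if unbiased, has relative $r$th moment at least $R_r(Q^{(M)})/C$.

*Proof:* With $l=\lfloor n/2\rfloor$, we have
$$
\bar Q(x_0,\dots,x_n)\le\bar Q(x_0,\dots,x_l)\sum_zQ(x_{l+1},\dots,x_n\mid V_l=(x_l,z)).
$$
Dividing by the $\mathbb P$-probability of the path gives $\bar W\le W'W''$. Here $W'$ depends on $X_0,\dots,X_l$ and has mean at most one, while $W''$ depends on $X_l,\dots,X_n$ and satisfies $\mathbb E[W''|X_l]\le M$. By Lemma 1,
$$
\mathbb E[W';J=0]\le C/\sqrt n,\qquad \mathbb E[W'';J=0]\le CM/\sqrt n,\qquad \mathbb P(J=0)\sim\beta_n.
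$$
Hölder's inequality, as in (11), gives $\mathbb E[\bar W^{1-r};J=0]\ge M^{1-r}/(C\sqrt n)$. By (6) with $\bar W$ in place of $W$, the relative moment is at least $(\sqrt n/M)^{r-1}/C$. It is also at least one. Since $\Theta\le C(1+\sqrt n/M)$, Theorem 1 completes the proof. □

## V. Conclusion

For integer sums of a finite Markov chain satisfying (A), we determined the asymptotic minimum of every moment of order $r>1$ of the estimate (2), over all simulation chains with $M=o(\sqrt n)$ memory states. One chain attains all these minima. It stores the sum modulo $M$ and twists the rounded sum, and its weights on the rare event are asymptotically the only optimal ones.

Two leading constants remain undetermined: the one for $M$ proportional to $\sqrt n$, and the one for weights in which a randomly updated memory is summed out.
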